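Claude

*Autonomous unpublished manuscript*

MSC 47J20, 47H05, 49J40, 65K15

# SHARP LAST-ITERATE ESTIMATES FOR THE EXTRAGRADIENT ALGORITHM WITH NONINCREASING STEPS AND AN ARBITRARY MODULUS OF CONTINUITY

**Abstract.** We prove a descent property and a last-iterate residual estimate for the extragradient algorithm with nonincreasing steps, for monotone variational inequalities whose operator has an arbitrary concave modulus of continuity $\omega$. For predetermined nonincreasing steps not exceeding $D/\omega(D)$, where $D$ bounds the initial distance to a solution, the estimate gives the dimension-free worst case up to absolute factors in the residual and in the steps. With such steps, the last iterate can match the best-iterate rate $\omega(D/\sqrt N)$ if and only if $\int_0^t\omega(s)\,ds/s=O(\omega(t))$ as $t\to0$. For $\nu$-Hölder operators the optimal order is $N^{-\nu/2}$, and constant steps lose a factor of exact order $(\ln N)^{(1-\nu)/2}$.

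**Keywords:** variational inequality, monotone operator, extragradient algorithm, modulus of continuity, last iterate, lower bound.

## 1. Introduction

Monotone variational inequalities include convex programs, convex-concave saddle-point problems and many equilibrium models [1]. A basic method for them is the extragradient algorithm of Korpelevich [2]. Its classical efficiency estimates concern an average of the iterates [3] or the best iterate.

For Lipschitz operators the last iterate is also well understood. Its residual is $O(N^{-1/2})$, as shown in [4] without constraints and in [5] with constraints, and this order is tight for constant steps [6]. Kovalenko and Goncharenko [7] derived the unconstrained estimate from a descent inequality valid for all $\lambda\in(0,1/L)$. The same inequality appears in [8]. Adaptive steps and locally Lipschitz operators are treated in [9].

For $\nu$-Hölder operators, Dang and Lan [10] obtained the rate $O(N^{-\nu/2})$ for the best iterate; see [11, 12] for related methods. The last-iterate estimates in [12] concern accelerated modifications and require $\nu>1/3$.

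This paper extends the descent property and the last-iterate estimate of [7] to all uniformly continuous monotone operators, with constraints and with any nonincreasing steps. We also prove a matching lower bound for every modulus and every nonincreasing schedule in the natural step range. Together these results determine the moduli for which the last iterate can be as good as the best one.

Several ideas come from convex minimization. Treating a Hölder map as a Lipschitz map with an additive defect is the device behind universal methods [13]. Zamani and Glineur [14] showed that constant steps cost the subgradient method a logarithmic factor and that linear decay removes it; see also [15]. A Moreau envelope of the objective with a shrinking parameter is used as a potential by Condat and Richtárik [16], who credit an observation of Grimmer and Shen. Our potential is an analogue for the squared residual.

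## 2. Preliminaries and problem statement

In a real Hilbert space $H$ we study the problem

$$\text{find } x\in C:\quad \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

By a *modulus* we mean a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself. Every uniformly continuous operator on a convex set admits one. Our assumptions are:

- $C\subseteq H$ is nonempty, closed and convex;
- $A:C\to H$ is monotone, and $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $C$ for a modulus $\omega$;
- $x_0\in C$, and (1) has a solution $z$ with $\|x_0-z\|\le D$, where $D>0$.

Let $M=A+N_C$, where $N_C$ is the normal cone. This operator is maximal monotone [17], and $0\in Mz$. We use the following standard facts [18].

- Every monotone operator has a maximal monotone extension.
- Adding a continuous monotone map $H\to H$ preserves maximal monotonicity.
- If $T$ is maximal monotone, then $I+\lambda T$ is surjective for $\lambda>0$. If also $\inf\|Ta\|\to\infty$ as $\|a\|\to\infty$, then $T$ is surjective.

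A *schedule* is a sequence $\boldsymbol\lambda$ with $\lambda_0\ge\dots\ge\lambda_{N-1}>0$. We put $S_n=\sum_{j=n}^{N-1}\lambda_j^2$, so $S_N=0$. The extragradient algorithm is

$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=P_C(x_n-\lambda_nAy_n).\end{cases}\tag{2}$$

Accuracy is measured by the natural residual

$$\operatorname{res}_\theta(x)=\theta^{-1}\|x-P_C(x-\theta Ax)\|,\qquad\theta>0,$$

which equals $\|Ax\|$ when $C=H$. For $C=H$, $\omega(t)=Lt$ and $\lambda_n=\lambda<1/L$, Theorem 3 of [7] states that

$$\|Ax_N\|^2\le\frac{D^2}{(1-\lambda^2L^2)\lambda^2(N+1)}.\tag{3}$$

Its proof rests on the fact that $\|Ax_n\|$ does not increase, which is no longer available for a general modulus.

To describe what replaces (3), introduce the nondecreasing function

$$\delta(\lambda)=\sup_{t\ge0}\{\omega(t)-t/\lambda\}\in[0,\infty].$$

For $t,\lambda>0$ and $\varepsilon\in[0,\infty)$ it satisfies

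$$\omega(t)\le t/\lambda+\delta(\lambda),\tag{4}$$

$$\lambda\le t/\omega(t)\ \Longrightarrow\ \delta(\lambda)\le\omega(t),\tag{5}$$

$$\varepsilon\le\delta(\lambda)\ \Longrightarrow\ \varepsilon\le\omega(\lambda\varepsilon)\ \text{ and }\ \min\{t/\lambda,\varepsilon\}\le\omega(t).\tag{6}$$

For (5), concavity gives $\omega(s)\le s/\lambda$ when $s\ge t$, and $\omega(s)\le\omega(t)$ otherwise. In particular $\delta(0+)=0$. If $\omega(\lambda\varepsilon)<\varepsilon$, then (5) with $t=\lambda\varepsilon$ gives $\delta(\lambda)<\varepsilon$. This proves the first claim in (6), and the second follows by concavity.

Define

$$F(\boldsymbol\lambda,\tau)=\delta(\tau)^2+\frac{D^2}{S_0+\tau^2}+\sum_{n=0}^{N-1}\frac{\lambda_n^2\delta(\lambda_n)^2}{S_n+\tau^2},\qquad \Phi(\boldsymbol\lambda)=\inf_{\tau>0}\sqrt{F(\boldsymbol\lambda,\tau)}.\tag{7}$$

Call a schedule *admissible* if $\lambda_0\le\Lambda:=D/\omega(D)$. For $\omega(t)=Lt$ this means $\lambda_0\le1/L$.

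From a new descent property (Theorem 1) we deduce that $\Phi$ bounds the last residual from above (Theorem 2). For admissible schedules it also bounds the worst case from below (Theorem 3). Both bounds involve a constant rescaling of the steps. Theorem 4 gives the resulting optimal rates.

## 3. A descent property without Lipschitz continuity

Fix $q\in(0,1)$, put $\delta_n=\delta(\lambda_n/q)$, and suppose $\delta_0<\infty$. In Sections 3 and 4, $X\lesssim Y$ means $X\le cY$ with $c$ depending only on $q$. By (4) and convexity of the square,

$$\|Ax-Ay\|^2\le q\,\frac{\|x-y\|^2}{\lambda_n^2}+\frac{\delta_n^2}{1-q}\qquad\forall x,y\in C.\tag{8}$$

Put

$$p_n=\frac{x_n-y_n}{\lambda_n},\quad g_n=\frac{x_n-x_{n+1}}{\lambda_n},\quad d_n=p_n-g_n=\frac{x_{n+1}-y_n}{\lambda_n},\quad f_n=Ax_{n+1}-Ay_n.$$

The two projections in (2) mean that

$$\xi_n:=p_n-Ax_n\in N_C(y_n),\qquad \zeta_n:=g_n-Ay_n\in N_C(x_{n+1}).$$

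In particular, $\langle\xi_n,d_n\rangle\le0\le\langle\zeta_n,d_n\rangle$. Set $v_0=Ax_0$ and $v_{n+1}=Ax_{n+1}+\zeta_n=g_n+f_n$. Then $v_n\in Mx_n$.

**Comparison with a point of the graph.** Let $\gamma_n=\|d_n\|^2+2\langle\zeta_n,d_n\rangle$. Since $\zeta_n-\xi_n=Ax_n-Ay_n-d_n$, we have

$$\|d_n\|^2\le\gamma_n\le2\langle Ax_n-Ay_n,d_n\rangle-\|d_n\|^2\le\|Ax_n-Ay_n\|^2\le q\|p_n\|^2+\frac{\delta_n^2}{1-q}.\tag{9}$$

Let $a\in Mw$. Both $\langle\zeta_n,x_{n+1}-w\rangle$ and $\langle Ay_n-a,y_n-w\rangle$ are nonnegative, so

$$\langle g_n-a,x_{n+1}-w\rangle\ge\lambda_n\langle Ay_n-a,d_n\rangle=\lambda_n\langle g_n-a-\zeta_n,d_n\rangle.$$

Expanding the square of $x_n-w-\lambda_na=(x_{n+1}-w)+\lambda_n(g_n-a)$ now gives

$$\|x_{n+1}-w\|^2\le\|x_n-w-\lambda_na\|^2-\lambda_n^2\|p_n-a\|^2+\lambda_n^2\gamma_n.\tag{10}$$

**Moving the comparison point.** Let $a\in Mw$, $s>0$ and $\eta=\lambda_n^2/(s+\lambda_n^2)$. Choose $a'\in Mw'$ with

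$$w'+\lambda_na'=w+\eta(x_n-w).$$

From $\langle a'-a,w'-w\rangle\ge0$ we get

$$\|a'\|^2-\|a\|^2+\|a'-a\|^2=2\langle a'-a,a'\rangle\le\frac{2\eta}{\lambda_n}\langle a'-a,x_n-w\rangle.$$

Hence $\|a'\|^2\le\|a\|^2+\eta^2\lambda_n^{-2}\|x_n-w\|^2$. Apply (10) to $(w',a')$, using $x_n-w'-\lambda_na'=(1-\eta)(x_n-w)$. Since $\eta^2/\lambda_n^2+(1-\eta)^2/s=1/(s+\lambda_n^2)$, the result is

$$\|a'\|^2+\frac{\|x_{n+1}-w'\|^2}{s}\le\|a\|^2+\frac{\|x_n-w\|^2}{s+\lambda_n^2}+\frac{\lambda_n^2}{s}\big(\gamma_n-\|p_n-a'\|^2\big).\tag{11}$$

The bound (9) on $\gamma_n$ is too weak for sharp rates. We will replace it by one that telescopes.

**The change of $\|v_n\|$.** The next computation is the tangent residual inequality of [5], stopped before Lipschitz continuity is used. The normal cones at $x_n$, $y_n$ and $x_{n+1}$ give

$$\langle v_n-Ax_n,p_n\rangle\ge0,\qquad-\langle p_n-Ax_n,d_n\rangle\ge0,\qquad-\langle v_{n+1}-Ax_{n+1},g_n\rangle\ge0.$$

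Adding these to $\langle Ax_n-Ax_{n+1},g_n\rangle\ge0$ yields $\langle v_n,p_n\rangle-\langle p_n,d_n\rangle-\langle v_{n+1},g_n\rangle\ge0$. By polarization,

$$\|v_{n+1}\|^2\le\|v_n\|^2-\|v_n-p_n\|^2-\|d_n\|^2+\|f_n\|^2.\tag{12}$$

By (8), $\|f_n\|^2\le q\|d_n\|^2+\delta_n^2/(1-q)$. Therefore

$$\Delta_n:=\|v_n\|^2-\|v_{n+1}\|^2+\frac{2\delta_n^2}{1-q}\ \ge\ \|v_n-p_n\|^2+(1-q)\|d_n\|^2+\delta_n^2.\tag{13}$$

Let $n\ge1$ and $\Delta=\Delta_{n-1}+\Delta_n$. By (13), the distance between any two of the vectors $v_{n-1},p_{n-1},g_{n-1},v_n,p_n,g_n,v_{n+1}$ is $\lesssim\sqrt\Delta$.

**An auxiliary point.** To estimate $\langle\zeta_n,d_n\rangle$, we use monotonicity at a point that the algorithm does not visit. Put

$$t=\frac{\lambda_{n-1}}{\lambda_{n-1}+\lambda_n}\ge\frac12,\qquad u=ty_n+(1-t)x_{n-1}\in C,\qquad\bar g=tg_{n-1}+(1-t)p_n.$$

Since $(1-t)\lambda_{n-1}=t\lambda_n$,

$$x_{n-1}-u=\lambda_{n-1}\bar g,\qquad x_{n+1}-u=\lambda_n(d_n-\bar g),\qquad u-x_n=t\lambda_n(g_{n-1}-p_n).$$

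The last identity and (8) give $\|Ax_n-Au\|\lesssim\sqrt\Delta$. Monotonicity and $\langle\zeta_n,x_{n+1}-x_{n-1}\rangle\ge0$ give

$$\langle v_{n-1}-Au,\bar g\rangle\ge0,\qquad\langle v_{n+1}-Au,d_n-\bar g\rangle\ge\lambda_n^{-1}\langle\zeta_n,x_{n+1}-u\rangle\ge t\langle\zeta_n,d_n\rangle.$$

Adding them,

$$t\langle\zeta_n,d_n\rangle\le\langle v_{n-1}-v_{n+1},\bar g\rangle+\langle v_{n+1}-Au,d_n\rangle.$$

The two terms on the right satisfy

$$\langle v_{n-1}-v_{n+1},\bar g\rangle=\frac{\|v_{n-1}\|^2-\|v_{n+1}\|^2}2+\Big\langle v_{n-1}-v_{n+1},\bar g-\frac{v_{n-1}+v_{n+1}}2\Big\rangle\lesssim\Delta,$$

$$\langle v_{n+1}-Au,d_n\rangle=\langle v_{n+1}-p_n,d_n\rangle+\underbrace{\langle\xi_n,d_n\rangle}_{\le0}+\langle Ax_n-Au,d_n\rangle\lesssim\Delta.$$

Hence $\gamma_n\lesssim\Delta$. Substituting this into (11) proves the descent property.

**Theorem 1.** *Let $C$ and $A$ be as in Section 2. Let $q\in(0,1)$, and let $\boldsymbol\lambda$ be a schedule with $\delta(\lambda_0/q)<\infty$. For all $1\le n<N$, $s>0$ and $a\in Mw$, there is a pair $a'\in Mw'$ such that*

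$$\|a'\|^2+\frac{\|x_{n+1}-w'\|^2}{s}\le\|a\|^2+\frac{\|x_n-w\|^2}{s+\lambda_n^2}-\frac{\lambda_n^2}{s}\|p_n-a'\|^2+c_1\frac{\lambda_n^2}{s}(\Delta_{n-1}+\Delta_n).$$

*Here $\Delta_n\ge0$ is defined in (13), and $c_1>0$ depends only on $q$.*

**Remark 1.** The infimum of $\|a\|^2+\|x-w\|^2/s$ over $a\in Mw$ is a Moreau envelope of $\operatorname{dist}(0,M\,\cdot)^2$. It serves as our Lyapunov function, with $s$ decreasing by $\lambda_n^2$ at each iteration. As in [7], the descent inequality does not need a solution to exist.

## 4. Last-iterate convergence for monotone variational inequalities

Fix $\tau>0$ and $\theta\ge\max\{\tau,\lambda_0\}$. We show that $\operatorname{res}_\theta(x_N)^2\lesssim\mathcal F$, where

$$\mathcal F=\delta(\tau/q)^2+\frac{D^2}{S_0+\tau^2}+\sum_{n=0}^{N-1}\frac{\lambda_n^2\delta_n^2}{S_n+\tau^2}\le q^{-2}F(\boldsymbol\lambda/q,\tau/q).$$

We may assume $\mathcal F<\infty$.

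Let $m$ be the largest index with $S_m\ge S_0/2$. Then $\sum_{n\le m}\lambda_n^2>S_0/2$. If $\tau<\lambda_m$, then $S_n+\tau^2\le2S_0$, so

$$\delta_m^2\le\frac2{S_0}\sum_{n\le m}\lambda_n^2\delta_n^2\le4\mathcal F.$$

In that case, replacing $\tau$ by $\lambda_m$ multiplies $\mathcal F$ by at most $5$ and preserves $\theta\ge\tau$. So we may assume $\tau\ge\lambda_m$. Put

$$K=6(1+9c_1),\qquad s_n=S_n+K\tau^2,\qquad k=\min\{m+2,N\}.$$

Since $S_k\ge S_m-2\tau^2$, we have $s_k\ge(S_0+\tau^2)/2$.

**The first $k$ iterations.** Inequalities (9) and (10) with $(w,a)=(z,0)$ give

$$\|x_{n+1}-z\|^2+(1-q)\lambda_n^2\|p_n\|^2\le\|x_n-z\|^2+\frac{\lambda_n^2\delta_n^2}{1-q}.\tag{14}$$

We have $D^2+\sum_n\lambda_n^2\delta_n^2\le(S_0+\tau^2)\mathcal F\le2s_k\mathcal F$. Also, (8) and (9) give $\|v_{n+1}\|=\|p_n-d_n+f_n\|\lesssim\|p_n\|+\delta_n$. Summing (14) therefore yields

$$\|x_{n+1}-z\|^2+\lambda_n^2\|v_{n+1}\|^2\lesssim s_k\mathcal F,\qquad0\le n<N.\tag{15}$$

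**The remaining iterations.** Start from $(w_k,a_k)=(z,0)$. For $k\le n<N$, obtain $(w_{n+1},a_{n+1})$ from $(w_n,a_n)$ by Theorem 1 with $s=s_{n+1}$. Put

$$E_n=\|a_n\|^2+\|x_n-w_n\|^2/s_n.$$

By (15), $E_k\lesssim\mathcal F$. We claim that $E_N\lesssim\mathcal F$. Only the case $k=m+2<N$ needs proof.

For $n\ge k-1$ let $\mu_n=\lambda_n^2/s_{n+1}$. As $\lambda_n\le\tau$ for these $n$,

$$\mu_n\le\frac1K,\qquad\sum_n\mu_n^2\le2\tau^2\sum_n\Big(\frac1{s_{n+1}}-\frac1{s_n}\Big)\le\frac2K,\qquad\sum_n\mu_n\delta_n^2\le\mathcal F.\tag{16}$$

For $n\ge k$, the inequality $\lambda_n\le\lambda_{n-1}$ gives $\mu_n\le\mu_{n-1}(1+\mu_n)$. Hence $\mu_n\le2\mu_{n-1}$ and $\mu_n-\mu_{n-1}\le\mu_n^2$.

Set $V=\sum_{n=k-1}^{N-1}\mu_n\Delta_n$ and $U=E_k+3c_1V$. Summing the inequalities of Theorem 1, we get

$$\max_{k\le n\le N}E_n\le U,\qquad\sum_{n=k}^{N-1}\mu_n\|p_n-a_{n+1}\|^2\le U.$$

By (13), $\|v_n\|^2\le3(\Delta_n+\|p_n-a_{n+1}\|^2+E_{n+1})$. With (16) this gives

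$$\sum_{n=k}^{N-1}\mu_n^2\|v_n\|^2\le\frac3K(V+3U)=\frac V2+\frac9KE_k.$$

On the other hand, summation by parts in the definition of $V$ gives

$$V\le\mu_{k-1}\|v_{k-1}\|^2+\sum_{n=k}^{N-1}\mu_n^2\|v_n\|^2+\frac{2\mathcal F}{1-q}.$$

Here $\mu_{k-1}\|v_{k-1}\|^2\le\lambda_{k-2}^2\|v_{k-1}\|^2/s_k\lesssim\mathcal F$ by (15). The last two displays imply $V\lesssim\mathcal F$. Thus $E_N\le U\lesssim\mathcal F$, as claimed.

**Passing to the residual.** We have $w_N=P_C(w_N-\theta Aw_N+\theta a_N)$ and $s_N=K\tau^2$. Nonexpansiveness of $P_C$ and (4) give

$$\operatorname{res}_\theta(x_N)\le\|a_N\|+\frac2\theta\|x_N-w_N\|+\|Ax_N-Aw_N\|\le\|a_N\|+\frac3\tau\|x_N-w_N\|+\delta(\tau/q)\lesssim\sqrt{\mathcal F}.$$

This proves the upper estimate.

**Theorem 2.** *Let the assumptions of Section 2 hold, and let $\boldsymbol\lambda$ be any nonincreasing schedule. For all $q\in(0,1)$, $\tau>0$ and $\theta\ge\max\{\tau,\lambda_0\}$, algorithm (2) satisfies*

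$$\operatorname{res}_\theta(x_N)\le c_q\sqrt{F(\boldsymbol\lambda/q,\tau/q)},$$

*where $c_q$ depends only on $q$. In particular, if $C=H$, then $\|Ax_N\|\le c_q\Phi(\boldsymbol\lambda/q)$.*

**Remark 2.** Let $\omega(t)=Lt$ and $\lambda_n=\lambda<1/L$. With $q=\lambda L$ and $\tau=\lambda$, all terms containing $\delta$ vanish. We recover (3) on the whole range $\lambda\in(0,1/L)$, up to a factor depending only on $\lambda L$.

**Remark 3.** For any modulus, take $t=D/\sqrt N$, $\lambda_n=\lambda=t/(2\omega(t))$ and $q=1/2$. Then (5) and (14) give the best-iterate estimate

$$\min_{n<N}\operatorname{res}_\lambda(x_n)\le\sqrt{12}\,\omega(D/\sqrt N).$$

For Hölder operators this is the rate of [10].

## 5. A matching lower bound for monotone operator equations

**Theorem 3.** *There is an absolute constant $K_0\ge1$ with the following property. For every modulus $\omega$, every $D>0$ and every admissible schedule $\boldsymbol\lambda$, there are a monotone operator $A$ on $\mathbb R^{3N+3}$ with modulus $\omega$ and $A0=0$, and a point $x_0$ with $\|x_0\|\le D$, for which the unconstrained algorithm (2) gives*

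$$\|Ax_N\|\ge\frac{\Phi(\boldsymbol\lambda/K_0)}{12K_0}.$$

*Proof.* It suffices to construct an operator with modulus $K_0\omega$ and $\|Ax_N\|\ge\Phi(\boldsymbol\lambda)/12$. Indeed, we can then apply the construction to $\boldsymbol\lambda/K_0$, divide the operator by $K_0$ and use the steps $\boldsymbol\lambda$; the iterates are unchanged.

The operator has two parts. One pushes the iterate into a new plane at every step. The other rotates each plane so slowly that the displacement survives until time $N$. A single slow rotation is the usual example in the Lipschitz case [6].

*Step 1: parameters.* By (5), $\delta(\lambda_0)\le\omega(D)$, so $\Phi=\Phi(\boldsymbol\lambda)$ is finite. We may assume $\Phi>0$. Put $\varepsilon=\Phi/\sqrt2$, and let $B(\tau)$ be $F(\boldsymbol\lambda,\tau)$ without the term $\delta(\tau)^2$.

The function $B$ is continuous, $B(0+)\ge\Phi^2$ and $B(\infty)=0$. Choose $\tau>0$ with $B(\tau)=\varepsilon^2$. Then $\delta(\tau)\ge\varepsilon$ by the definition of $\Phi$. Put

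$$\alpha_n=\delta(\lambda_n)/4,\qquad\ell_n=\lambda_n\alpha_n\quad(0\le n<N),\qquad\ell_{-1}=D/4,\qquad\alpha_N=\ell_N=0.$$

Both sequences are nonincreasing; $\ell_0\le\ell_{-1}$ follows from admissibility. With $S_{-1}:=S_0$, let $\beta_j=(2(S_j+\tau^2))^{-1/2}$ for $-1\le j<N$. Then

$$\sum_{j=-1}^{N-1}\beta_j^2\ell_j^2=\varepsilon^2/32.\tag{17}$$

*Step 2: the trajectory.* Write the space as $\mathbb R^{N+1}\oplus\Pi_{-1}\oplus\dots\oplus\Pi_{N-1}$. The first summand has an orthonormal basis $u_0,\dots,u_N$. Each $\Pi_j$ is a copy of $\mathbb C=\mathbb R^2$ with a chosen unit vector $e_j$. Let $J$ be the linear map that vanishes on the first summand and multiplies by $i\beta_j$ on $\Pi_j$. Define

$$b_n=2\alpha_nu_n,\qquad h_n=\alpha_n(u_n-3u_{n+1}+e_n),$$

$$x_0=\ell_{-1}(3u_0-e_{-1}),\qquad y_n=x_n-\lambda_n(Jx_n+b_n),\qquad x_{n+1}=x_n-\lambda_n(Jy_n+h_n).$$

Then $\|x_0\|\le D$, $b_N=0$, and

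$$\langle x_n,u_j\rangle=\begin{cases}3\ell_{j-1}-\ell_j,&j<n,\\3\ell_{n-1},&j=n,\\0,&j>n.\end{cases}$$

The point $y_n$ has the same $u$-coordinates, except that $\langle y_n,u_n\rangle=3\ell_{n-1}-2\ell_n$.

Denote $\Pi_j$-components by a superscript $j$. We have $x_n^j=y_n^j=0$ for $n\le j$, and $x_{j+1}^j=-\ell_je_j$. For $n>j$, with $\eta_n=\lambda_n^2\beta_j^2$,

$$|y_n^j|^2=(1+\eta_n)|x_n^j|^2,\qquad|x_{n+1}^j|^2=(1-\eta_n+\eta_n^2)|x_n^j|^2.$$

Since $\sum_{n>j}\eta_n\le1/2$, it follows that

$$|x_n^j|,\ |y_n^j|\le\tfrac32\ell_j,\qquad|x_N^j|^2\ge\tfrac12\ell_j^2.\tag{18}$$

*Step 3: monotonicity of the data.* Give the pairs $(x_n,b_n)$, $n\le N$, and $(y_n,h_n)$, $n<N$, the index $n$. Give the pair $(0,0)$ the index $N$. We claim that two different pairs $(P,a)$, $(P',a')$ with indices $m\le n$ satisfy

$$\langle a-a',P-P'\rangle\ge\tfrac12\alpha_m\ell_m.\tag{19}$$

If $m=N$, both sides vanish. If $m=n<N$, the left side is $\langle b_m-h_m,x_m-y_m\rangle=2\alpha_m\ell_m$. If the second pair is $(0,0)$, then (19) follows from

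$$\langle b_m,x_m\rangle=6\alpha_m\ell_{m-1},\qquad\langle h_m,y_m\rangle=\alpha_m(3\ell_{m-1}-2\ell_m).$$

In the remaining case, $m<n$ and $P'\in\{x_n,y_n\}$. Then $a'\perp P$, so $\langle a',P'-P\rangle=\langle a',P'\rangle\ge0$. Moreover, $\langle b_m,x_m-P'\rangle=2\alpha_m\ell_m$. Finally, $\langle P',u_{m+1}\rangle\ge\ell_m$ and (18) give

$$\langle h_m,y_m-P'\rangle=\alpha_m\big(-\ell_m+3\langle P',u_{m+1}\rangle-\langle P',e_m\rangle\big)\ge\tfrac12\alpha_m\ell_m.$$

This proves (19).

*Step 4: extension of the data.* Let $\varphi(r)=\omega^{-1}(r)/r$ for $r>0$ and $\varphi(0)=0$. This function is nondecreasing, and $Ga=\varphi(\|a\|)a$ is continuous. For any $a,a'$, with $r=\|a-a'\|$,

$$\langle Ga-Ga',a-a'\rangle=\frac{\varphi(\|a\|)+\varphi(\|a'\|)}2r^2+\frac{\varphi(\|a\|)-\varphi(\|a'\|)}2\big(\|a\|^2-\|a'\|^2\big)\ge r\,\omega^{-1}(r/2),\tag{20}$$

because $\max\{\|a\|,\|a'\|\}\ge r/2$.

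For the pairs in (19), $\|a\|,\|a'\|\le4\alpha_m=\delta(\lambda_m)$. By (6), $\|Ga\|,\|Ga'\|\le4\ell_m$. Hence $\langle Ga-Ga',a-a'\rangle\le64\alpha_m\ell_m$, and (19) shows that the finite set $\{(a,P-Ga/128)\}$ is monotone.

Let $T$ be a maximal monotone extension of this set. Then $T+G/128$ is maximal monotone. It is surjective by (20), since $0\in T0$. By (20) again, $Q=(T+G/128)^{-1}$ is single-valued and monotone, and

$$\|Qx-Qy\|\le2\omega(128\|x-y\|)\le256\,\omega(\|x-y\|).$$

By construction, $Qx_n=b_n$, $Qy_n=h_n$ and $Q0=0$.

*Step 5: truncation of the rotations.* Let $\chi(r)=\min\{1,(4-r)_+\}$ and $\psi(r)=\min\{2,(r-2)_+\}$. Define $R:\mathbb C\to\mathbb C$ by

$$R(\xi)=i\chi(|\xi|)\xi+6\psi(|\xi|)\,\xi/|\xi|,\qquad R(0)=0.$$

Then $R(\xi)=i\xi$ for $|\xi|\le2$. The map $R$ is bounded and Lipschitz, so $|R(\xi)-R(\xi')|\le c_0\min\{|\xi-\xi'|,1\}$ for an absolute constant $c_0$.

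Away from three circles, the symmetric part of its derivative at radius $r>0$, in the polar frame, is

$$\begin{pmatrix}6\psi'(r)&r\chi'(r)/2\\ r\chi'(r)/2&6\psi(r)/r\end{pmatrix}.$$

The diagonal is nonnegative. The off-diagonal entries vanish unless $3<r<4$, and there the determinant is at least $12-4>0$. Hence $R$ is monotone.

Let $\tilde J$ vanish on $\mathbb R^{N+1}$ and act on $\Pi_j$ as $\xi\mapsto\beta_j\ell_jR(\xi/\ell_j)$, or as $0$ if $\ell_j=0$. It is monotone, and by (18) it agrees with $J$ at $0$ and at all $x_n$, $y_n$. By (17) and (6),

$$\|\tilde Jx-\tilde Jy\|\le c_0\min\{\|x-y\|/\tau,\varepsilon\}\le c_0\,\omega(\|x-y\|).$$

Thus $A=Q+\tilde J$ is monotone, vanishes at $0$ and has modulus $K_0\omega$ with $K_0=256+c_0$. The points of Step 2 are its extragradient iterates. By (17) and (18),

$$\|Ax_N\|=\|Jx_N\|\ge\varepsilon/8\ge\Phi/12.\qquad\square$$

## 6. Optimal last-iterate rates

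Fix $\omega$ and $D$. Let $W(\boldsymbol\lambda)$ be the supremum of $\|Ax_N\|$ over all unconstrained problems satisfying the assumptions of Section 2, in all dimensions. Let $W_N$ be the infimum of $W(\boldsymbol\lambda)$ over admissible schedules of length $N$, and $W_N^{\rm c}$ the infimum over the constant ones.

For admissible schedules, Theorems 2 and 3 give

$$\frac{\Phi(\boldsymbol\lambda/K_0)}{12K_0}\le W(\boldsymbol\lambda)\le c_{1/2}\,\Phi(2\boldsymbol\lambda).\tag{21}$$

Both families of schedules are closed under division by $2$ and by $K_0$. So $W_N$ and $W_N^{\rm c}$ equal the corresponding infima of $\Phi$ up to absolute factors. Below, $\asymp$ denotes equality of orders as $N\to\infty$.

**Theorem 4.** *(a) For every modulus, $W_N\ge c\,\omega(D/\sqrt N)$ with an absolute constant $c>0$. The estimate $W_N=O(\omega(D/\sqrt N))$ holds if and only if*

$$\int_0^t\frac{\omega(s)}s\,ds=O(\omega(t))\quad\text{as }t\to0.\tag{22}$$

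*Under (22) it is attained by $\lambda_n=\dfrac{t}{2\omega(t)}\Big(1-\dfrac nN\Big)$ with $t=D/\sqrt N$.*

*(b) If $\omega(t)=Lt^\nu$ with $0<\nu\le1$, then*

$$W_N\asymp LD^\nu N^{-\nu/2},\qquad W_N^{\rm c}\asymp LD^\nu N^{-\nu/2}(\ln N)^{(1-\nu)/2}.$$

*(c) If $\omega(t)=(\ln(1/t))^{-b}$ near $0$ with $b>0$, then*

$$W_N\asymp W_N^{\rm c}\asymp(\ln N)^{-2b^2/(2b+1)},$$

*whereas the best iterate attains $O((\ln N)^{-b})$.*

*Proof.* We begin with two lower bounds on $\Phi$. Both use the following consequence of (4):

$$\lambda^2\omega(s)^2\le2\lambda^2\delta(\lambda)^2+2s^2.\tag{23}$$

Take $s=D/\sqrt N$, sum (23) over $\lambda=\lambda_0,\dots,\lambda_{N-1},\tau$, and divide by $S_0+\tau^2$. This gives $\omega(s)^2\le4F(\boldsymbol\lambda,\tau)$, which proves the first claim of (a).

For the second bound, let $0<r\le D/2$ and $\kappa=\ln(D/r)$. We show that

$$3\Phi(\boldsymbol\lambda)\ge\min\{\omega(r),\sqrt\kappa\,\omega(s)\},\tag{24}$$

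where $s=r/\sqrt N$ for any schedule, and $s=D/\sqrt{N\kappa}$ is also allowed for a constant schedule.

We may suppose that $\Phi(\boldsymbol\lambda)<\omega(r)/3$. Take any $\rho$ with $\Phi(\boldsymbol\lambda)<\rho\le\omega(r)/3$, and put $\sigma=r/\rho$. Then $\delta(\sigma)\ge\omega(r)-\rho\ge2\rho$. So every $\tau$ with $F(\boldsymbol\lambda,\tau)<\rho^2$ is smaller than $\sigma$. With $\pi_n=\lambda_n^2/(S_n+\sigma^2)$, it follows that

$$\frac{D^2}{S_0+\sigma^2}+\sum_n\pi_n\delta(\lambda_n)^2\le\rho^2.\tag{25}$$

If $\pi_n>1/2$, then $\lambda_n>\sigma$ and $\delta(\lambda_n)\ge2\rho$, contradicting (25). Hence all $\pi_n\le1/2$, and

$$\sum_n\pi_n\ge-\frac12\sum_n\ln(1-\pi_n)=\frac12\ln\frac{S_0+\sigma^2}{\sigma^2}\ge\kappa.$$

Divide (23) for $\lambda=\lambda_n$ by $S_n+\sigma^2$ and sum. For $s=r/\sqrt N$ this gives

$$\kappa\,\omega(s)^2\le2\rho^2+2Ns^2/\sigma^2=4\rho^2.$$

For a constant step $\lambda$, (25) gives $\kappa\,\delta(\lambda)^2\le\rho^2$ and $N\lambda^2\ge(D^2-r^2)/\rho^2\ge3D^2/(4\rho^2)$. Then (23) with $s=D/\sqrt{N\kappa}$ gives $\kappa\,\omega(s)^2\le5\rho^2$. Letting $\rho\downarrow\Phi(\boldsymbol\lambda)$ proves (24).

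*(a)* Let $t=D/\sqrt N$, and consider the admissible schedule $\lambda_{N-j}=\frac jN\cdot\frac t{\omega(t)}$, $1\le j\le N$. By (5), $\delta(\lambda_{N-j})\le\omega(t)$. Then (6) improves this to $\delta(\lambda_{N-j})\le\omega(jt/N)$. Also $S_{N-j}\ge j\lambda_{N-j}^2/3$. Let $\tau\to0$ in (7). Since $\omega(s)/s$ is nonincreasing,

$$\Phi(\boldsymbol\lambda)^2\le3\omega(t)^2+3\sum_{j=1}^N\frac{\omega(jt/N)^2}j\le6\,\omega(t)\int_0^t\frac{\omega(s)}s\,ds.$$

By (21), under (22) the schedule $\boldsymbol\lambda/2$ attains the stated rate.

Conversely, put $t_N=D/\sqrt N$ and suppose that $\inf\Phi\le K_1\omega(t_N)$ for all large $N$. Fix $\epsilon\in(0,1/2]$ with $\sqrt{\ln(1/\epsilon)}\ge12K_1$, and apply (24) with $r=\epsilon D$. Since $\omega(t_N)\to0$, we obtain $\omega(\epsilon t_N)\le\omega(t_N)/4$ for all large $N$.

Every small $t$ satisfies $t\le t_N\le2t$ for some such $N$, so $\omega(\epsilon t)\le\omega(t)/2$. Splitting the integral at the points $\epsilon^jt$ gives

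$$\int_0^t\frac{\omega(s)}s\,ds\le2\ln(1/\epsilon)\,\omega(t),$$

which is (22).

*(b)* Condition (22) holds, so the claim about $W_N$ follows from (a). For constant steps put $h=1+\ln N$, $t=D/\sqrt{Nh}$ and $\lambda=t/\omega(t)$. By (5), letting $\tau\to0$,

$$\Phi^2\le\frac{D^2}{N\lambda^2}+h\,\omega(t)^2=2L^2D^{2\nu}N^{-\nu}h^{1-\nu}.$$

The matching lower bound is (24) with $r=DN^{-1/4}$ and $s=D/\sqrt{N\kappa}$.

*(c)* Put $\kappa=(\ln N)^{2b/(2b+1)}$, $r=De^{-\kappa}$ and $t=D/\sqrt N$. Each of the quantities $\omega(r)$, $\sqrt\kappa\,\omega(t)$ and $\sqrt\kappa\,\omega(r/\sqrt N)$ has order $(\ln N)^{-2b^2/(2b+1)}$. So (24) gives the lower bound for all admissible schedules.

For the upper bound, take the constant step $\lambda=t/\omega(t)$ and $\tau=r/\omega(r)$. Then $S_0/\tau^2=e^{2\kappa}\omega(r)^2/\omega(t)^2$, and (5) gives

$$F(\boldsymbol\lambda,\tau)\le\omega(r)^2+\omega(t)^2\big(1+\ln(1+S_0/\tau^2)\big)=O\big(\omega(r)^2+\kappa\,\omega(t)^2\big).$$

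The statement about the best iterate is Remark 3. $\square$

**Remark 4.** All upper bounds in this proof use $\tau\le\Lambda$. By Theorem 2, they hold on every closed convex set $C$, with $\operatorname{res}_\Lambda(x_N)$ in place of $\|Ax_N\|$.

**Remark 5.** The lower bounds concern predetermined admissible schedules, in a dimension that grows with $N$. They do not cover nonmonotone or adaptive steps, steps larger than $\Lambda$, or a fixed dimension.

## 7. Conclusions

The descent approach to the extragradient algorithm extends from Lipschitz operators to all uniformly continuous monotone operators once the squared residual is replaced by its Moreau envelope. For every admissible nonincreasing schedule, formula (7) describes the dimension-free worst case of the last iterate in the sense of (21).

Within this class of schedules, the last iterate can match the best-iterate rate exactly when (22) holds. For Hölder operators, linearly decreasing steps give the order $N^{-\nu/2}$, while constant steps lose the factor $(\ln N)^{(1-\nu)/2}$. For logarithmic moduli, no schedule in the class closes the gap.
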